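# Iterated Subsampling Loses Accuracy: Sharp Lower Bounds for P-value Calibration in the Gaussian Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Politis (2013) calibrate a subsampling confidence region by subsampling its p-value, and they note that this step can be repeated. We determine how accurate the resulting regions can be for the vector mean of a Gaussian ARMA series. We allow any fixed number $k$ of nested stages, with deterministic window ratios $b_i\le 1/2$ such that $nb_1\cdots b_k\ge1$. We first derive a second order expansion of the probabilities of covering the true value and nearby false values. If subsampling has a nonzero bias, as it does for autocorrelated AR(1) series, the larger of the excess type I and type II errors has exact order $\max\{b_1,\dots,b_k,(nb_1\cdots b_k)^{-1}\}$. The best rate is therefore $n^{-1/(k+1)}$: it is $n^{-1/2}$ without calibration, $n^{-1/3}$ for double subsampling, and worse with every further stage. For such AR(1) series the exponent $1/3$ is also sharp for the coverage error of double subsampling, taken uniformly over confidence levels, provided that $b_2\to0$ and $nb_1b_2\to\infty$.

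## 1 Introduction

Subsampling [Politis and Romano (1994)] gives confidence sets for time series under weak assumptions, but its first order theory ignores the window width $l$. Following Kiefer and Vogelsang (2005), Shao and Politis (2013) hold $b=l/n$ fixed and calibrate the subsampling p-value by its limit law. For a scalar parameter this law can be tabulated. For a vector or a function it is unknown, so they estimate it by a second round of subsampling, with a window $n'$ and the same ratio $b$ inside each window. Their Remark 1 suggests further rounds, by analogy with the iterated bootstrap, without claiming an improvement. Their conclusion asks for a higher order expansion under the null and the alternative that could guide the choice of window.

The analogy is encouraging. In regular problems each bootstrap iteration reduces the order of the coverage error [Beran (1987), Hall and Martin (1988)]. For dependent data, Lee and Lai (2009) showed that a double block bootstrap reduces a one-sided error of order $n^{-1/3}$ to $O(n^{-2/3})$. Cheung, Lee and Young (2005) obtained a gain from a specially designed iteration of the $m$ out of $n$ bootstrap for independent data.

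Much less is known about calibrated subsampling. Volgushev and Shao (2014) extended its first order theory. Huang and Shao (2016) showed that, for fixed $b$, an atom of the limit law bounds the attainable coverage away from one. The higher order fixed-$b$ theory of Jansson (2004), Sun, Phillips and Jin (2008), Zhang and Shao (2013) and Lazarus, Lewis and Stock (2021) concerns statistics studentized by quadratic forms. It does not cover nested empirical quantiles, for which we know of no second order result.

In this article we show that, for the mean of a Gaussian ARMA series, iterating subsampling has the opposite effect to iterating the bootstrap. Each new stage reverses the sign of the bias and divides it by the new window ratio. The ratios cannot be kept large, because each of them costs power. When the bias is nonzero, this leads to the exact rate $n^{-1/(k+1)}$ for $k$ stages, over the deterministic window choices specified in Section 2. The bounds concern calibration by further subsampling, and do not argue against the tabulated calibration for a scalar parameter.

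The proofs delete one window from the sample and follow the effect through all stages. Deletion is a standard device in stability arguments [Bousquet and Elisseeff (2002)], and Barber and Pananjady (2025) used it to bound the coverage error of a single empirical quantile of a mixing series. Here the quantiles are nested and centered at sample means, and we need the exact leading effect of the deletion.

Section 2 defines the regions. Section 3 gives the expansion and Section 4 the lower bounds. Section 5 concludes, and the proofs are in Section 6.

## 2 Iterated subsampling for the mean

### 2.1 The confidence regions

We observe $X_1,\dots,X_n$ from a stationary series in $\mathbb R^d$ with mean $\theta$. Fix any norm $\|\cdot\|$. A *window* is a set $I$ of consecutive indices, $\bar X_I$ is its sample mean, and $R(I,\vartheta)=|I|^{1/2}\|\bar X_I-\vartheta\|$.

The number of stages $k\ge1$ is fixed throughout. A *design* is a deterministic choice $(n;b_1,\dots,b_k)$ with
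$$0<b_i\le 1/2,\qquad \lambda:=nb_1\cdots b_k\ge1 .$$
Thus $\lambda$ is the length of the innermost windows before rounding. Let $\mathcal B_i(I)$ be the set of windows of length $\lceil b_i|I|\rceil$ inside $I$. Writing "ave" for an average, define
$$p_1(I,\vartheta)=\operatorname*{ave}_{B\in\mathcal B_1(I)}\mathbf 1\{R(B,\bar X_I)\ge R(I,\vartheta)\},$$
$$p_i(I,\vartheta)=\operatorname*{ave}_{B\in\mathcal B_i(I)}\mathbf 1\{p_{i-1}(B,\bar X_I)\le p_{i-1}(I,\vartheta)\},\qquad i\ge2 .$$
The region of nominal level $u=1-\alpha$ is
$$\mathcal C(u)=\{\vartheta:\ p_k(\{1,\dots,n\},\vartheta)\ge1-u\}.$$
For $k=1$ this is the traditional subsampling region. For $k=2$, $b_1=l/n$ and $b_2=n'/n$, it is the calibrated region in Theorem 2 of Shao and Politis (2013), whose inner windows have length $l'=\lceil n'b_1\rceil$. Larger $k$ gives the iteration in their Remark 1.

The accuracy of a design will be governed by
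$$\varepsilon=\max(b_1,\dots,b_k,1/\lambda)\ \ge\ n^{-1/(k+1)}. \tag{1}$$
The inequality holds because the $k+1$ numbers have product $1/n$.

### 2.2 The model

**(A)** The series $\{X_t\}$ is a causal and invertible Gaussian vector ARMA series with a nonsingular innovation covariance matrix.

Let $\Sigma$ be the long run variance matrix and let $Z\sim N(0,\Sigma)$. Put
$$J(r)=P(\|Z\|\le r),\quad z_u=J^{-1}(u),\quad \mu(u)=\tfrac12 z_uJ'(z_u),\quad \pi_h(u)=P(\|Z-h\|\le z_u),$$
with $z_0=0$ and $z_1=\infty$. Then $\pi_h(u)$ is the limiting probability that the oracle region, which knows $\Sigma$, covers $\theta+h/\sqrt n$.

Let $J_l$ be the distribution function of $R(I,\theta)$ when $|I|=l$. Expanding the covariance of the sample mean gives
$$J_l(z_u)=u+A(u)/l+O(l^{-2})$$
for a bounded smooth function $A$ on $(0,1)$.

By an *AR(1) series* we mean $X_t-\theta=\phi(X_{t-1}-\theta)+\epsilon_t$ under (A), with a scalar $0<|\phi|<1$. In this case $l\operatorname{cov}(\bar X_I)=\{1-\kappa(1-\phi^l)/l\}\Sigma$, where $\kappa=2\phi/(1-\phi^2)$. Hence $A=\kappa\mu$.

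## 3 Expansion under the null and local alternatives

Let $Z_\rho=\rho Z+(1-\rho^2)^{1/2}Z'$, where $Z'$ is an independent copy of $Z$. For $0\le\rho<1$ put
$$K_u(\rho)=P(\|Z\|\le z_u,\|Z_\rho\|\le z_u)-u^2,\qquad \psi_u(\rho)=P(\|Z_\rho\|\le z_u\mid\|Z\|=z_u)-u .$$
By exchangeability, $\psi_u=\frac12\partial_uK_u$. With $\rho(t)=|[0,b]\cap[t,t+b']|/\sqrt{bb'}$, define
$$\Omega_u(b,b')=\int_{\mathbb R}K_u(\rho(t))\,dt,\qquad \Psi_u(b,b')=\int_{\mathbb R}\psi_u(\rho(t))\,dt=\tfrac12\partial_u\Omega_u(b,b').$$
The indicator of a ball is even, so its Hermite expansion gives $0<K_u(\rho)\le\rho^2u(1-u)$ for $\rho>0$. Since $\int\rho(t)^2dt\le\min(b,b')$, we have
$$0\le\Omega_u(b,b')\le u(1-u)\min(b,b'),\qquad \Omega_u(b,b)=2b\int_0^1K_u(\rho)\,d\rho,\qquad |\Psi_u(b,b')|\le b+b'. \tag{2}$$

**Theorem 1.** *Assume (A), and let*
$$m(u)=\frac{(-1)^kA(u)}{\lambda}-\mu(u)b_k+\sum_{i=1}^k\Psi_u(b_i,b_k),\qquad v(u)=\sum_{i,j=1}^k\Omega_u(b_i,b_j).$$
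*Uniformly over designs, over $h\in\mathbb R^d$ and over $u$ in compact subsets of $(0,1)$,*
$$P\{\theta+h/\sqrt n\in\mathcal C(u)\}=\pi_h(u)+m(u)\pi_h'(u)+\tfrac12v(u)\pi_h''(u)+O(\varepsilon^{1.1}).$$
*In particular, the coverage probability is $u+m(u)+O(\varepsilon^{1.1})$.*

A new stage removes the coverage terms that involve only the earlier ratios, which is the purpose of calibration. However, it adds terms in its own ratio and multiplies the bias term by $-1/b_k$. It also increases $v$, which measures the randomness of the radius of the region.

**Remark 1.** For $k=d=1$ and $\Sigma=1$, we have $\psi_u(\rho)=\Phi(z_ut)+\Phi(z_u/t)-2\Phi(z_u)$, where $\Phi$ is the standard normal distribution function and $t^2=(1+\rho)/(1-\rho)$. Letting $n\to\infty$ in Theorem 1 gives the slope at $b=0$ of the calibration curve of Shao and Politis:
$$\widetilde G_\alpha(b)=\alpha-s_\alpha b+O(b^{1.1}),\qquad s_\alpha=\mu(1-\alpha)-2\int_0^1\psi_{1-\alpha}(\rho)\,d\rho .$$
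A rough quadrature gives $s_{0.05}\approx0.34$ and $s_{0.1}\approx0.37$. At $b=0.1$ the linear approximations are $0.016$ and $0.063$. The curves fitted to simulations in their Table 1 give $0.017$ and $0.063$.

**Remark 2.** Double subsampling replaces the bias term $-A/l$ by approximately $+A/l'$. For an AR(1) series this raises coverage when $\phi>0$ and lowers it when $\phi<0$, most strongly for small $b_1$. This may explain why calibration did worse than no calibration for $\phi=-0.6$ and small $b$ in the simulations of Shao and Politis, although their inner windows are too short for a numerical comparison.

## 4 Lower bounds

### 4.1 Type I and type II errors at one level

Fix a target level $u_0\in(0,1)$. Coverage at one level can be traded against the size of the region, so we count both kinds of error, as in Sun, Phillips and Jin (2008). Fix $\tau^2$ larger than the ratio of the maximum to the minimum of $\omega^\top\Sigma^{-1}\omega$ on $\|\omega\|=1$, and let $\Pi=N(0,(\tau^2-1)\Sigma)$. For a region $\mathcal C$, define
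$$\mathcal L(\mathcal C)=\max\Big[u_0-P(\theta\in\mathcal C),\ \int\{P(\theta+h/\sqrt n\in\mathcal C)-\pi_h(u_0)\}\,\Pi(dh)\Big],$$
$$\mathcal E(\mathcal C)=\sup_h|P(\theta+h/\sqrt n\in\mathcal C)-\pi_h(u_0)| .$$
The loss $\mathcal L$ counts only errors in excess of those of the oracle, and $\mathcal L\le\mathcal E$. We need subsampling to have a bias:

**(B)** $A(u_0)\ne0$, and $J_l(z_{u_0})\ne u_0$ for every $l\ge1$.

Every AR(1) series satisfies (B), for all dimensions, norms and levels.

**Theorem 2.** *Assume (A) and (B). There are $c,C>0$ such that the following hold for all large $n$ and all designs.*

*(a) We have*
$$c\varepsilon\le\mathcal L(\mathcal C(u_0))\le\mathcal E(\mathcal C(u_0))\le C\varepsilon .$$
*Hence the infimum of either loss over designs has exact order $n^{-1/(k+1)}$. This order is attained if and only if every $b_i$ has order $n^{-1/(k+1)}$.*

*(b) Let $\mathcal L^0$ be the same loss for independent $N(\theta,\Sigma)$ observations. For every nominal level $u\in(0,1)$,*
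$$\max\{\mathcal L(\mathcal C(u)),\mathcal L^0(\mathcal C(u))\}\ge c\varepsilon .$$

The best double subsampling region thus has $l\asymp n'\asymp n^{2/3}$ and a loss of order $n^{-1/3}$. The traditional region with $l\asymp n^{1/2}$ has a loss of order $n^{-1/2}$. By (b), no adjustment of the nominal level based on the design and on the true $\Sigma$ can close the gap for both series. This includes an exact fixed-ratio calibration of the last stage.

### 4.2 Coverage alone

If the last ratio is not much smaller than the others, the same rate can appear as undercoverage at a single level.

**Corollary 1.** *Consider an AR(1) series with $(-1)^k\phi<0$ and $\Sigma$ the identity matrix. Use the Euclidean norm, and fix $u$ with $z_u^2\ge\max(1,2d-2)$. If $\varepsilon\to0$ and $b_k\ge c_0\max_ib_i$ for a constant $c_0>0$, then for some $c>0$ and all large $n$,*
$$P\{\theta\in\mathcal C(u)\}\le u-cn^{-1/(k+1)} .$$

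Shao and Politis (2013, Section 5.1) propose to judge a calibration by its error uniformly over levels. Here that error is
$$D=\sup_{0<u<1}|P\{\theta\in\mathcal C(u)\}-u| .$$
With this criterion, double subsampling needs no restriction on the relative size of $l$ and $n'$.

**Theorem 3.** *(a) Under (A), $D\le C\varepsilon\log(2/\varepsilon)$ for all designs.*

*(b) For an AR(1) series, $D\ge c(b_k+1/\lambda)-C\varepsilon^{1.1}$ for all designs.*

*(c) For an AR(1) series and $k=2$, every sequence of designs with $b_2\to0$ and $\lambda\to\infty$ has $D\ge n^{-1/3-o(1)}$.*

By (a), the exponent $1/3$ is attained, whereas the uncalibrated region attains $D=O(n^{-1/2}\log n)$. When $n'$ is much smaller than $l$, the error in (c) is found at levels close to one. That part of the proof is a quantitative form of the coverage bound of Huang and Shao (2016).

## 5 Conclusion

For a Gaussian ARMA mean satisfying (B), each round of calibration by subsampling lowers the best rate at which both kinds of error can be controlled. The cause is the rule that inner windows keep the outer ratio. This rule lets a stage reproduce the fixed-$b$ law of the previous p-value, but it shortens the innermost window and so enlarges the bias. Lee and Lai (2009) are free to take the second block length equal to half the first, which cancels the leading bias.

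Three questions remain open. (1) We have not determined the best coverage error at a single level when power is ignored and $n'$ is much smaller than $l$. (2) Our designs exclude data-driven windows, ratios above $1/2$, and the case $\lambda<1$, in which rounding overrides the ratios. (3) Our lower bounds limit any guarantee for a class of models containing the Gaussian AR(1) mean, but the exact rates for nonlinear statistics and for confidence bands may differ.

## 6 Appendix

### 6.1 Preliminaries

Take $\theta=0$ and write $Z_B=|B|^{1/2}\bar X_B$. Constants may depend on the series, the norm, $k$ and the compact set of levels. We use the following known facts.

- Under (A) the autocovariances decay geometrically, the spectral density is bounded below by a positive multiple of the identity, and the functional central limit theorem holds.
- The $\beta$-mixing coefficients decay geometrically [Mokkadem (1988)]. The joint law of $r$ segments separated by gaps of length $g$ is within $r\beta(g)$ of the product law in total variation [Yu (1994)].
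- The $x$-neighborhood of the boundary of any convex set in $\mathbb R^d$ has standard Gaussian measure at most $C_dx$ [Bhattacharya and Ranga Rao (1976), Corollary 3.2].

By the last fact, a Gaussian vector $Y$ whose covariance has smallest eigenvalue at least $\sigma^2$ satisfies
$$P(|\|Y\|-r|\le x)\le Cx/\sigma . \tag{3}$$

Since $\pi_h$ is even in $h$, we have $|\pi_h(u)-u|\le C\|h\|^2$ for all $u$. On compact sets of levels, the derivatives of $\pi_h(u)$ are bounded uniformly in $h$, and
$$|\pi_h'(u)-1|\le C\|h\|^2,\qquad \|\nabla_h\pi_h(u)\|\le C\|h\| . \tag{4}$$

We next write the region in terms of quantiles. Set $H_{0,I}=J$ and
$$F_{i,I}(y)=\operatorname*{ave}_{B\in\mathcal B_i(I)}\mathbf 1\{H_{i-1,B}(R(B,\bar X_I))<y\},\qquad H_{i,I}=F_{i,I}\circ H_{i-1,I}.$$
Then $1-p_i(I,\vartheta)=H_{i,I}(R(I,\vartheta))$. These functions are nondecreasing and left continuous. They depend only on the residuals $X_t-\bar X_I$, $t\in I$, and do not change when all residuals change sign. We omit $I$ for the full sample, and put $l_i=\lceil b_in\rceil$ and $N_i=n-l_i+1$.

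Let $F^{\leftarrow}(x)=\sup\{y\in[0,1]:F(y)\le x\}$, with $\sup\emptyset=0$. Define
$$V_{k+1}=u,\qquad V_i=F_i^{\leftarrow}(V_{i+1}),\qquad V=V(u)=V_1 .$$
Then $H_k(r)\le u$ if and only if $r\le z_V$. So $\mathcal C(u)$ is the ball of radius $z_V/\sqrt n$ about $\bar X$.

A window $B\in\mathcal B_i$ carries the *subdesign* $(l_i;b_1,\dots,b_{i-1})$, for which $\lambda_i:=l_ib_1\cdots b_{i-1}\ge\lambda$. Let $Q_B$ be the map $V(\cdot)$ of this subdesign, and let it be the identity if $i=1$. Finally, put
$$\chi_B(y,h,s)=\mathbf 1\{H_{i-1,B}(\|Z_B-h\|+s)<y\},\qquad \hat F_i(y,h)=\operatorname*{ave}_{B\in\mathcal B_i}\chi_B(y,h,0),$$
so that $F_i(y)=\hat F_i(y,\sqrt{l_i}\bar X)$.

**Lemma 1.** *(a) Let $B\subset I$, and let $\mathcal F$ be generated by $X_t$, $t\in I\setminus B$, and $X_t-\bar X_B$, $t\in B$. Given $\mathcal F$, the law of $Z_B$ is $N(e,\Sigma+O(1/|B|))$, where $e$ is a centered Gaussian vector with $E\|e\|^2=O(1/|B|)$.*

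*(b) Let $T\in[-\infty,\infty]$ be an even function of the residuals in $B$, and let $Z$ be independent of the data. Uniformly in $h$ and $T$,*
$$P(\|Z_B-h\|\le T)=P(\|Z-h\|\le T)+O(1/|B|).$$

*Proof.* We have
$$\operatorname{cov}\Big(\sum_{s\in B}X_s,X_t\Big)=\Sigma\,\mathbf 1(t\in B)+E_t,\qquad \sum_t\|E_t\|\le C. \tag{5}$$
A coordinate $e_j$ of $e=E(Z_B\mid\mathcal F)$ has the form $\sum_tc_t^\top X_t$ with $\sum_{t\in B}c_t=0$. By (5) and the spectral lower bound,
$$\operatorname{var}(e_j)=\operatorname{cov}(Z_{B,j},e_j)\le C|B|^{-1/2}\Big(\sum_t\|c_t\|^2\Big)^{1/2}\le C|B|^{-1/2}\operatorname{var}(e_j)^{1/2}.$$
This proves (a).

For (b), take $I=B$ and condition on $\mathcal F$. Replacing the conditional covariance by $\Sigma$ costs $O(1/|B|)$. Now expand the conditional probability in $e$. The linear term has mean zero, because $e$ is odd in the residuals and $T$ is even. The remainder is $O(\|e\|^2)$. $\diamondsuit$

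In particular,
$$P\{h/\sqrt n\in\mathcal C(u)\}=E\pi_h(V)+O(1/n). \tag{6}$$

Until the end of Section 6.2, $\varepsilon$ denotes any sufficiently small *upper bound* for $b_1,\dots,b_k,1/\lambda$. The same $\varepsilon$ then serves for all subdesigns. Put
$$\eta=\varepsilon^{0.45},\qquad \delta=\varepsilon^{1.1},\qquad L=\lceil\varepsilon n\rceil .$$
We have $1/\varepsilon\le l_i\le L\le2\varepsilon n$. Also $n\ge\varepsilon^{-2}$, and $l_i\ge\varepsilon^{-2}$ for $i\ge2$.

"With high probability" (whp) means outside an event of probability $O(\varepsilon^p)$ for every $p$, uniformly in the design and in the windows and levels involved. A *run* is a set of at most $L$ consecutive windows of $\mathcal B_i$.

**Lemma 2.** *(a) Let $f_B$, $B\in\mathcal B_i$, be a common function of the data in $B$, with $|f_B|\le1$ and $E|f_B|\le p$. Suppose that each run has $\sum|f_B|\le wL$ whp, where $\varepsilon\le w\le1$. Then whp*
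$$|\operatorname{ave}f_B-Ef_B|\le\log^2(1/\varepsilon)\{(\varepsilon wp)^{1/2}+\varepsilon w\}.$$
*Of the conditions on $\varepsilon$, this uses only $1/\varepsilon\le l_i\le L$.*

*(b) Fix $C_1$. For each run and each $r\ge0$, whp at most $\varepsilon^{0.4}L$ windows of the run have $|\|Z_B\|-r|\le C_1\eta$.*

*Proof.* (a) Cut $\mathcal B_i$ into $O(1/\varepsilon)$ runs of length $L$, the last possibly shorter. Replace the contribution of a run to the average by zero if $\sum|f_B|>wL$. Whp this changes nothing, and it changes the mean by $O(\varepsilon^3)$. The truncated contributions are bounded by $C\varepsilon w$, and their variances sum to at most $C\varepsilon wp$.

Runs whose numbers agree modulo 3 use data at least $L\ge1/\varepsilon$ apart. They may therefore be taken independent, at a cost smaller than every power of $\varepsilon$. Apply Bernstein's inequality to each of the three classes.

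(b) We use a moment bound of Kac's type. Suppose $B$ lies $j\ge1$ steps to the right of $B'$. Given the data up to the end of $B'$, the covariance of $Z_B$ has smallest eigenvalue at least $c\min(j,l_i)/l_i$, by the spectral lower bound. By (3), the conditional probability that $B$ is counted is at most $C\eta\{l_i/\min(j,l_i)\}^{1/2}$. These bounds sum to $O(\eta L)$ over $j\le L$.

Ordering the windows and conditioning successively, the $p$th moment of the count is at most $p!(1+C\eta L)^p$. Since $\eta L\ge1$, Markov's inequality gives the claim. $\diamondsuit$

**Lemma 3.** *Whp, $\sup_{y\in[0,1]}|F_i(y)-y|\le C\eta$ for all $i\le k$. Consequently, whp, $\sup|H_k-J|\le C\eta$ and $|V_i-u|\le C\eta$ for all $i$ and $u$.*

*Proof.* Use induction on $k$. Call $B\in\mathcal B_i$ *exceptional* if $\sup|H_{i-1,B}-J|>C\eta$. By the induction hypothesis and Markov's inequality, whp the fraction of exceptional windows is at most $\varepsilon^3$. Also $\sqrt{l_i}\|\bar X\|\le\eta$ whp.

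Up to $\varepsilon^3$, therefore, $F_i(y)$ lies between the values at $y\pm C\eta$ of the empirical distribution function of the variables $J(\|Z_B\|)$. Apply Lemma 2(a) with $p=w=1$ on a grid of mesh $\eta$, and use $\sup|J_{l_i}-J|=O(\varepsilon)$. $\diamondsuit$

### 6.2 Proof of Theorem 1

We prove by induction on $k$ that, locally uniformly in $u$,
$$EV=u+m(u)+O(\delta),\qquad E(V-u)^2=v(u)+O(\delta). \tag{7}$$
Lemma 3 gives $E|V-u|^3=O(\eta^3)=O(\delta)$. The theorem then follows from (6) and Taylor's formula; it is trivial when $\varepsilon$ is not small.

Write $z=z_u$, and define the following functions of the level:
$$g_0=0,\qquad g_j=-\mu b_j+\sum_{i\le j}\Psi(b_i,b_j),\qquad \gamma_i=(-1)^{i-1}A/\lambda_i+g_{i-1}.$$
The induction hypothesis says that $EQ_B(y)=y+\gamma_i(y)+O(\delta)$ for $B\in\mathcal B_i$ and $2\le i\le k$. Nothing is assumed when $k=1$.

**Step 1: overlaps.** Let $\nu_u$ be the law of $Z/z$ given $\|Z\|=z$. Then
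$$\psi_u(\rho)+u=\int P\{\|\rho\omega+(1-\rho^2)^{1/2}Z/z\|\le1\}\,\nu_u(d\omega).$$
Both $\nu_u$ and the law of $Z/z$ are locally Lipschitz in $u$ in total variation. So $\psi_u(\rho)$ is locally Lipschitz in $u$, uniformly in $\rho$. It follows that $\gamma_i$ and its local Lipschitz constant are $O(\varepsilon)$. Comparing Gaussian laws in total variation also shows that the $\rho$-derivatives of $\psi_u$ and $K_u$ are $O(1/(1-\rho))$.

For $B\in\mathcal B_i$ and $B'\in\mathcal B_j$, let $\rho_{BB'}=|B\cap B'|/\sqrt{l_il_j}$. By (5),
$$\operatorname{cov}(Z_B,Z_{B'})=\rho_{BB'}\Sigma+O(\varepsilon). \tag{8}$$
Each $B$ meets $O(L)$ windows $B'$, and only $O(\sqrt\varepsilon L)$ of them have $\rho_{BB'}>1-\sqrt\varepsilon$. Rounding a length or a position changes $\rho_{BB'}$ by $O(\varepsilon)$. Only a fraction $O(\varepsilon)$ of the windows lie within $L$ of an end of the sample. Comparing sums with integrals therefore gives
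$$\operatorname*{ave}_{B,B'}\psi_u(\rho_{BB'})=\Psi_u(b_i,b_j)+O(\varepsilon^{3/2}),\qquad \operatorname*{ave}_{B,B'}K_u(\rho_{BB'})=\Omega_u(b_i,b_j)+O(\varepsilon^{3/2}). \tag{9}$$

**Step 2: local linearity.** For $y$ in a compact subset of $(0,1)$ and $\|h\|\le2\eta$,
$$E\chi_B(y,h,s)=\pi_h(y)+\gamma_i(y)+O(\delta+|s|), \tag{10}$$
and the same holds with "$\le$" in the definition of $\chi_B$.

To see this, start with "$\le$"; the strict version follows by taking left limits in $y$. For $i\ge2$, Lemma 1(b) and (3) give $E\pi_h(Q_B(y))+O(\varepsilon^2+|s|)$. Now apply (4), Lemma 3 and the induction hypothesis. For $i=1$, the difference $P(\|Z_B-h\|\le z_y)-\pi_h(y)$ equals $A(y)/l_1+O(\varepsilon^2)$ at $h=0$, and its gradient in $h$ is $O(\varepsilon)$.

We claim that whp, simultaneously for $y,y'$ in a compact subset of $(0,1)$ and $\|h\|,\|h'\|\le\eta$,
$$\hat F_i(y',h')-\hat F_i(y,h)=y'-y+O(\delta)\quad\text{if }|y-y'|+\|h-h'\|\le\varepsilon^{0.9}. \tag{11}$$
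Take a grid of mesh $\varepsilon^2$ in $(y,h)$. By monotonicity, $\chi_B(y,h,0)$ lies between values of $\chi_B$ at neighboring grid points with $s=\pm\varepsilon^2$. So it suffices to treat polynomially many differences
$$f_B=\chi_B(y',h',s')-\chi_B(y,h,s),\qquad |s|=|s'|=\varepsilon^2 .$$

By (4) and (10), $Ef_B=y'-y+O(\delta)$. Both indicators lie between $\chi_B(y-2\varepsilon^{0.9},h,2\varepsilon^{0.9})$ and $\chi_B(y+2\varepsilon^{0.9},h,-2\varepsilon^{0.9})$, so $E|f_B|=O(\varepsilon^{0.9})$. If $f_B\ne0$, then $B$ is exceptional or $|\|Z_B\|-z_y|\le C\eta$. By Lemma 2(b), we may thus take $w=2\varepsilon^{0.4}$ in Lemma 2(a). The resulting deviation is $O(\varepsilon^{1.15}\log^2(1/\varepsilon))=O(\delta)$, which proves (11).

By (11) and Lemma 3, whp,
$$F_i(V_i)=V_{i+1}+O(\delta),\qquad F_i(V_i+)=V_{i+1}+O(\delta). \tag{12}$$
Applying (11) to a subdesign and inverting each of its stages gives, whp and simultaneously for $y,y'$ in a compact set,
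$$Q_B(y')-Q_B(y)=y'-y+O(\delta)\quad\text{if }y'-y=O(\varepsilon). \tag{13}$$

**Step 3: the second moment.** Let $\xi_i=\operatorname{ave}_{B\in\mathcal B_i}\mathbf 1(\|Z_B\|\le z)-u$. For $|y-u|\le C\eta$, repeat the proof of (11) with $f_B=\chi_B(y,h,s)-\mathbf 1(\|Z_B\|\le z)$. Now $Ef_B=y-u+O(\eta^2)$ and $E|f_B|=O(\eta)$. We obtain, whp and uniformly in such $y$,
$$F_i(y)=y+\xi_i+O(\varepsilon^{0.9}).$$
By (12), $V-u=-\sum_i\xi_i+O(\varepsilon^{0.9})$ whp. Since $E\xi_i=O(\varepsilon)$ and $|V-u|\le C\eta$ whp,
$$E(V-u)^2=\sum_{i,j}\operatorname{cov}(\xi_i,\xi_j)+O(\delta).$$
Pairs of windows more than $L$ apart contribute $O(\delta)$ by mixing. The other pairs form a fraction $O(\varepsilon)$ of all pairs. For those with $\rho_{BB'}\le1-\sqrt\varepsilon$, (8) shows that the indicators have covariance $K_u(\rho_{BB'})+O(\sqrt\varepsilon)$. The remaining fraction is $O(\varepsilon^{3/2})$. Now (9) gives the second part of (7).

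**Step 4: deleting a window.** Fix $i$ and $B\in\mathcal B_i$. Let $B^+$ be the set of sample indices within distance $\lceil\sqrt L\rceil$ of $B$, and put $\bar X^B=n^{-1}\sum_{t\notin B^+}X_t$. Call a window *near* if it meets $B^+$.

For $j\ge i$, let $F_j^B(y)$ be $\hat F_j(y,\sqrt{l_j}\bar X^B)$ with the indicator of each near window replaced by the constant $u$. Define
$$V^B=(F_i^B)^{\leftarrow}\circ\dots\circ(F_k^B)^{\leftarrow}(u),$$
$$\Delta_j=N_j^{-1}\sum_{B'\in\mathcal B_j\text{ near}}\{\mathbf 1(\|Z_{B'}\|\le z)-u\},\qquad \Delta=\sum_{j\ge i}\Delta_j .$$
Then $V^B$ depends only on the data outside $B^+$. Also $|\Delta_j|\le C\varepsilon$ and $E\Delta_j=O(\varepsilon^2)$.

Whp $\sqrt L\|\bar X-\bar X^B\|\le\varepsilon\log(1/\varepsilon)$, so (11) covers the change of centering. The near windows form a bounded number of runs. By Lemma 2(b), whp all but $O(\varepsilon^{0.4}L)$ of their indicators equal $\mathbf 1(\|Z_{B'}\|\le z)$ whenever $|y-u|\le C\eta$. Hence, whp, for all such $y$,
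$$F_j^B(y)=F_j(y)-\Delta_j+O(\delta).$$
With (11) and (12) this gives $F_j^B(V_j+x)=V_{j+1}+x-\Delta_j+O(\delta)$ for $|x|\le\varepsilon^{0.9}$. Inverting for $j=k,\dots,i$ in turn, we obtain
$$V^B=V_i+\Delta+O(\delta)\ \text{ whp},\qquad EV^B=EV_i+O(\delta). \tag{14}$$

By (12),
$$EV_{i+1}=\operatorname*{ave}_{B\in\mathcal B_i}P\{J(R(B,\bar X))\le Q_B(V_i)\}+O(\delta). \tag{15}$$
Put $h=\sqrt{l_i}\bar X^B$, $U=J(\|Z_B-h\|)$ and $Y=Q_B(V^B)$. Whp $|Y-u|\le C\eta$, and (13) and (14) give $Q_B(V_i)=Y-\Delta+O(\delta)$.

The observations in $B^+\setminus B$ contribute $O(n^{-1}L^{3/4}\log(1/\varepsilon))=O(\delta)$ to $\sqrt{l_i}\bar X$, whp. Thus, whp,
$$\sqrt{l_i}\bar X=h+b_iZ_B+O(\delta),\qquad R(B,\bar X)=(1-b_i)\|Z_B-h\|+O(\delta).$$
Moreover $J(z_y/(1-b_i))=y+2\mu(y)b_i+O(b_i^2)$. So whp the indicator of the event in (15) lies between those of the two events
$$U\le Y+2\mu(u)b_i-\Delta\pm C\delta . \tag{16}$$

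**Step 5: the probability of (16).** First consider
$$P(U\le Y)=P\{H_{i-1,B}(\|Z_B-h\|)\le V^B\}.$$
The pair $(h,V^B)$ depends on data more than $\varepsilon^{-1/2}$ steps from $B$. By mixing, we may treat it as independent of the data in $B$ and apply (10). The vector $h$ is Gaussian with covariance $b_i\Sigma+O(\varepsilon^2)$, so
$$E\pi_h(u)=J(z/\sqrt{1+b_i})+O(\varepsilon^2)=u-\mu(u)b_i+O(\varepsilon^2).$$
Using (4) and (14), we get
$$P(U\le Y)=EV_i+\gamma_i(u)-\mu(u)b_i+O(\delta). \tag{17}$$

It remains to account for the shift in (16), which depends on $U$. Let $\mathcal F$ be as in Lemma 1(a), with $I$ the full sample. Both $Y$ and $h$ are $\mathcal F$-measurable. So is
$$W_{B'}=Z_{B'}-\rho_{BB'}Z_B=|B'|^{-1/2}\Big\{\sum_{t\in B'\setminus B}X_t+\sum_{t\in B'\cap B}(X_t-\bar X_B)\Big\}.$$
Let $\omega=(Z_B-h)/\|Z_B-h\|$. Define $\tilde\Delta(\omega)$ like $\Delta$, with each $Z_{B'}$ replaced by $\rho_{BB'}z\omega+W_{B'}$.

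Take $C_1$ large. If $|U-u|\le C_1\eta$, then whp this replacement moves each $Z_{B'}$ by $O(\eta)$, and Lemma 2(b) gives $\tilde\Delta=\Delta+O(\delta)$. If $|U-u|>C_1\eta$, then whp no shift of size $O(\varepsilon)$ affects (16). We may therefore replace $\Delta$ by $\tilde\Delta(\omega)$ in (16), after enlarging $C$.

Whp $\|e\|$ and $\|h\|$ are at most $\eta$. On that event, Lemma 1(a) and polar coordinates show that $(U,\omega)$ has conditional density $1+O(\eta)$ given $\mathcal F$, with respect to $dU\,\nu_u(d\omega)$, on $|U-u|\le C_1\eta$. Integrating first over $U$, each of the modified events has probability
$$P(U\le Y)+2\mu(u)b_i-E\int\tilde\Delta(\omega)\,\nu_u(d\omega)+O(\delta). \tag{18}$$

By (8), $W_{B'}$ is a centered Gaussian vector with covariance $(1-\rho_{BB'}^2)\Sigma+O(\varepsilon)$. If $\rho_{BB'}\le1-\sqrt\varepsilon$, it follows that
$$\int P(\|\rho_{BB'}z\omega+W_{B'}\|\le z)\,\nu_u(d\omega)-u=\psi_u(\rho_{BB'})+O(\sqrt\varepsilon).$$
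Recall that $\psi_u(0)=0$. By (9), the average over $B$ of the expectation in (18) is $\sum_{j\ge i}\Psi_u(b_i,b_j)+O(\delta)$. Combining (15), (17) and (18),
$$EV_{i+1}=EV_i+\gamma_i(u)+\mu(u)b_i-\sum_{j\ge i}\Psi_u(b_i,b_j)+O(\delta).$$

Sum this over $i$. We have $1/\lambda_i\le\varepsilon^2$ for $i<k$, and $1/\lambda_k=1/\lambda+O(\varepsilon^2)$. Hence
$$EV=u+\frac{(-1)^kA(u)}{\lambda}-\sum_{j=0}^{k-1}g_j(u)+\sum_{j=1}^kg_j(u)+O(\delta)=u+m(u)+O(\delta).$$
This completes the induction. $\diamondsuit$

### 6.3 Proof of Theorem 2

Now $\varepsilon$ is again given by (1). The next lemma handles designs for which it does not tend to zero.

**Lemma 4.** *Suppose that $\max_ib_i\to0$, and that the innermost windows have a constant length $l$ or a length tending to $l=\infty$. Put $J_\infty=J$. Then $H_k$ converges uniformly, in probability, to $J_l$ for odd $k$ and to $J\circ J_l^{-1}\circ J$ for even $k$. For fixed $M$, the same holds for $H_{k,I}$, uniformly over windows $I\subset[1,Mn]$ of length $n$.*

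*Proof.* Use induction on $k$. For $B\in\mathcal B_i$, let $H^*$ be the limit of $H_{i-1,B}$. It equals $J$ if $i=1$. It also equals $J$ if $i<k$, since then $\lambda_i\to\infty$.

For fixed $y\in(0,1)$ and $s$, the average of $\chi_B(y,0,s)$ over $\mathcal B_i(I)$ has mean $J_{l_i}((H^*)^{-1}(y)-s)+o(1)$. Its variance is $o(1)$ by mixing. Shifting $I$ by $tn$ changes the average by $O(t)$, so the convergence is uniform in $I$.

The functional central limit theorem gives $\max_I\sqrt{l_i}\|\bar X_I\|=o_p(1)$. Thus, for any $s>0$, with probability tending to one every $F_{i,I}(y)$ lies between the averages with shifts $\pm s$. It follows that $F_{i,I}$ tends to the identity for $i<k$. The limit of $F_{k,I}$ is $J_l\circ J^{-1}$ if $k=1$, and $J\circ(H^*)^{-1}$ otherwise. Monotonicity gives uniformity in $y$, and composing the limits proves the lemma. $\diamondsuit$

The upper bound in (a) follows from Theorem 1 and (2). The statements on optimal designs follow from the two bounds and (1). It remains to prove the lower bounds.

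Let $\bar\pi(y)=\int\pi_h(y)\,\Pi(dh)=J(z_y/\tau)$. In polar coordinates, $J'(r)=r^{d-1}M(r^2)$, where $M(s)$ is a positive mixture of the functions $\exp(-s\,\omega^\top\Sigma^{-1}\omega/2)$ over $\|\omega\|=1$. Thus
$$\bar\pi'(y)=\tau^{-d}M(z_y^2/\tau^2)/M(z_y^2).$$
By the choice of $\tau$, this has a positive logarithmic derivative. So for some $a,c>0$,
$$\bar\pi(y)-\bar\pi(u_0)\ge a(y-u_0)+c(y-u_0)^2,\qquad 0\le y\le1 .$$
By (6), both $u_0-EV$ and $a(EV-u_0)+cE(V-u_0)^2$ are at most $\mathcal L(\mathcal C(u))+O(1/n)$. Hence, for every nominal level $u$,
$$|EV-u_0|+E(V-u_0)^2\le C\mathcal L(\mathcal C(u))+O(1/n). \tag{19}$$

Suppose the lower bound in (a) or (b) fails. Since $1/n=o(\varepsilon)$, the left side of (19) is then $o(\varepsilon)$ along a sequence with $n\to\infty$. In (a) we have $u=u_0$, and in (b) the conclusion holds for both series. In particular $z_V\to z:=z_{u_0}$ in probability. We pass to subsequences freely and distinguish three cases.

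*Case 1: some ratio is bounded away from zero.* Let $b_i$ be the first such ratio, so that the earlier ones tend to zero. By Lemma 4, $H_{i-1}$ has a limit $H^*$, and the functions $H_{i-1,B}$ have a limit $H^{**}$ uniformly over $B\in\mathcal B_i$. (Both are $J$ if $i=1$.) These limits are continuous and strictly increasing on $[0,\infty)$, and they vanish at zero. Choose $\zeta>0$ with $H^{**}(\zeta)<H^*(z/2)$.

Brownian motion stays in any given ball about zero on $[0,1]$ with positive probability. So $\max_BR(B,\bar X)\le\zeta$ with probability bounded away from zero. With such a probability, $H_i=1$ on $[z/2,\infty)$, and $H_k$ is constant there. Then $z_V\le z/2$ or $z_V=\infty$, which is a contradiction.

In the remaining cases $\max_ib_i\to0$. In (b), Lemma 4 for the independent series gives $V-u\to0$ in probability, and so $u\to u_0$.

*Case 2: $\lambda$ is bounded.* We may take the innermost length $l$ to be constant. Lemma 4 and $z_V\to z$ imply $J_l(z)=u_0$, contrary to (B).

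*Case 3: $\varepsilon\to0$.* By (2) and (7), $\operatorname{var}(V)\ge c\max_ib_i-o(\varepsilon)$. So $\max_ib_i=o(\varepsilon)$ and $\varepsilon=1/\lambda$. Then (7) gives
$$EV=u+(-1)^kA(u_0)\varepsilon+o(\varepsilon).$$
In (a) this contradicts (B). In (b), the independent series has $A=0$, which forces $u=u_0+o(\varepsilon)$. The dependent series then gives the same contradiction. $\diamondsuit$

### 6.4 Proof of Corollary 1

It suffices to show that $\psi_u(\rho)\le0$ for $0<\rho<1$. For then $m(u)\le-\mu(u)(|\kappa|/\lambda+b_k)\le-c\varepsilon$, and Theorem 1 applies.

Put $r=z_u$ and $x=r^2/(1-\rho^2)$. The joint density $f_\rho(y,y')$ of $(Z,Z_\rho)$ satisfies $\partial_\rho f_\rho=\sum_j\partial_{y_j}\partial_{y_j'}f_\rho$ [Plackett (1954)]. The divergence theorem in $y$ and in $y'$ gives
$$\partial_\rho K_u(\rho)=c_\rho\,x^{d-1}e^{-x}E\{\zeta\sinh(\rho x\zeta)\},$$
where $c_\rho>0$ and $\zeta$ is the inner product of two independent uniform unit vectors.

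Since $t\coth t\le(1+t^2)^{1/2}$, the derivative of the logarithm of this expression with respect to $\log x$ is at most
$$d-1-x+(1+\rho^2x^2)^{1/2}.$$
This is nonpositive when $r^2\ge\max(1,2d-2)$, because $x\ge d-1$ and
$$(x-d+1)^2-1-\rho^2x^2=x(r^2-2d+2)+d(d-2)\ge0 .$$
Thus $\partial_u\partial_\rho K_u\le0$. As $K_u(0)=0$, we conclude that $\psi_u=\frac12\partial_uK_u\le0$. $\diamondsuit$

### 6.5 Proof of Theorem 3

**(a)** Let $\varepsilon$ again be any small upper bound for the ratios and $1/\lambda$, and put $s_0=\varepsilon\log(1/\varepsilon)$. By (6), it suffices to prove $\sup_{u\in[0,1]}|EV(u)-u|=O(s_0)$. We use induction on $k$. Lemma 1(b), (3) and the induction hypothesis give, for all $y\in[0,1]$, $h$ and $s$,
$$E\chi_B(y,h,s)=y+O(s_0+|s|+\|h\|^2), \tag{20}$$
and likewise with "$\le$".

For real $s$, define
$$F_j^s(y)=\operatorname*{ave}_{B\in\mathcal B_j}\chi_B(y,\sqrt{l_j}\bar X,s),\qquad V_{k+1}^s=u,\qquad V_j^s=(F_j^s)^{\leftarrow}(V_{j+1}^s+s).$$
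Fix $B\in\mathcal B_i$, and let tildes denote these quantities after the data in $B^+$ have been set to zero. This affects a fraction $O(\varepsilon)$ of the windows, and whp it moves $\sqrt L\bar X$ by at most $s_0$. So whp $F_j^{s+s_0}\le\tilde F_j^s+s_0$ and $\tilde F_j^{s+s_0}\le F_j^s+s_0$ for all $s$ and $j$. Downward induction on $j$ gives
$$\tilde V_j^{s-s_0}\le V_j^s\le\tilde V_j^{s+s_0}.$$

The variables $\tilde V_i^{s-s_0}$ and $h=\sqrt{l_i}\bar X^B$ depend only on data outside $B^+$, and $E\|h\|^2=O(\varepsilon)$. By mixing and (20),
$$\begin{aligned}EV_{i+1}^s+|s|\ \ge\ EF_i^s(V_i^s)&\ge\operatorname*{ave}_B E\chi_B(\tilde V_i^{s-s_0},h,s+s_0)-Cs_0\\&\ge\operatorname*{ave}_BE\tilde V_i^{s-s_0}-C(s_0+|s|)\\&\ge EV_i^{s-2s_0}-C(s_0+|s|).\end{aligned}$$
Taking $s=2is_0$ and summing over $i$ gives $EV\le u+Cs_0$. The same argument, starting from $F_i^s(V_i^s+)\ge V_{i+1}^s-|s|$ and taking $s=-2is_0$, gives $EV\ge u-Cs_0$.

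**(b)** From here on, $\varepsilon$ is given by (1). Write $m=x\mu+S'$, where $x=(-1)^k\kappa/\lambda-b_k$ and $S(u)=\frac12\sum_i\Omega_u(b_i,b_k)$. By (2), $0\le S(u)\le ku(1-u)b_k$ and $S(1/2)\ge cb_k$.

For $0<a\le1/4$, let $M=\sup_{[a,1-a]}|m|$. Integrating $m$ over $[a,1-a]$ and over $[a,1/2]$ gives, with constants not depending on $a$,
$$|x|\le C(M+ab_k),\qquad cb_k\le M+C|x|+Cab_k .$$
For a small fixed $a$, these imply $b_k+|x|\le CM$. Since $\kappa\ne0$, we get $b_k+1/\lambda\le CM$. Apply Theorem 1 on $[a,1-a]$.

**(c)** For $B\in\mathcal B_2$, put
$$M_B=\max_{B'\in\mathcal B_1(B)}R(B',\bar X_B),\qquad f_B=\mathbf 1(\|Z_B\|>M_B+1).$$
By Lemma 1(b),
$$q:=Ef_B=P(\|Z\|>M_B+1)+O(1/l_2). \tag{21}$$
Let $G$ be the event that $\sqrt{l_2}\|\bar X\|\le1$ and $\operatorname{ave}f_B\ge q/2$. On $G$, every window with $f_B=1$ has $p_1(B,\bar X)=0$. So $p_2\ge q/2$ at every $\vartheta$, and $\mathcal C(1-q/2)=\mathbb R^d$. Therefore
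$$D\ge q/2-P(G^c). \tag{22}$$

Suppose that $D\le n^{-1/3-\zeta}$ along a subsequence, where $0<\zeta\le1/30$. If $b_1$ is bounded away from zero along a further subsequence, then $M_B=O_p(1)$, so $q$ is bounded away from zero. Also $P(G)\to1$ by Chebyshev's inequality. This contradicts (22), and hence $\varepsilon\to0$.

By (1), $D\le\varepsilon^{1+3\zeta}$. Part (b) now gives
$$b_2+1/\lambda\le\varepsilon':=C\varepsilon^{1+3\zeta},$$
so that $b_1=\varepsilon$ eventually.

Let $\sigma^2$ be the largest variance of a linear functional of $Z$ of dual norm one. Split $\mathcal B_1(B)$ into $O(1/\varepsilon)$ groups of at most $l'=\lceil b_1l_2\rceil$ consecutive windows. The maximum of $\|Z_{B'}\|$ over a group has a bounded median, by the functional central limit theorem. It is the supremum of a centered Gaussian family with variances at most $\sigma^2+o(1)$. By Borell's (1975) inequality, it exceeds its median by $t$ with probability at most $\exp\{-t^2/(2\sigma^2+o(1))\}$.

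Since $M_B\le\max_{B'}\|Z_{B'}\|+o_p(1)$, a union bound gives
$$M_B+1\le(1+\zeta/4)\,\sigma\{2\log(1/\varepsilon)\}^{1/2}$$
with probability tending to one. We also have $P(\|Z\|>r)\ge1-\Phi(r/\sigma)$ and $1/l_2\le\varepsilon^2$. So (21) yields $q\ge\varepsilon^{1+\zeta}$ eventually.

Finally, $1/\varepsilon'\le l_2\le\lceil\varepsilon'n\rceil$. We may thus apply Lemma 2(a) with $\varepsilon'$ in place of $\varepsilon$, $w=1$ and $p=q$. Its deviation bound is $o(q)$. Together with the Gaussian tail of $\sqrt{l_2}\bar X$, this shows that $P(G^c)$ is smaller than every power of $\varepsilon$. Now (22) gives $D\ge\varepsilon^{1+\zeta}/3$, which contradicts $D\le\varepsilon^{1+3\zeta}$. $\diamondsuit$

## References

Barber, R. F. and Pananjady, A. (2025) Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Beran, R. (1987) Prepivoting to reduce level error of confidence sets. *Biometrika*, 74, 457–468.

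Bhattacharya, R. N. and Ranga Rao, R. (1976) *Normal Approximation and Asymptotic Expansions*. New York: Wiley.

Borell, C. (1975) The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 207–216.

Bousquet, O. and Elisseeff, A. (2002) Stability and generalization. *Journal of Machine Learning Research*, 2, 499–526.

Cheung, K. Y., Lee, S. M. S. and Young, G. A. (2005) Iterating the $m$ out of $n$ bootstrap in nonregular smooth function models. *Statistica Sinica*, 15, 945–957.

Hall, P. and Martin, M. A. (1988) On bootstrap resampling and iteration. *Biometrika*, 75, 661–671.

Huang, Y. and Shao, X. (2016) Coverage bound for fixed-$b$ subsampling and generalized subsampling for time series. *Statistica Sinica*, 26, 1499–1524.

Jansson, M. (2004) The error in rejection probability of simple autocorrelation robust tests. *Econometrica*, 72, 937–946.

Kiefer, N. M. and Vogelsang, T. J. (2005) A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory*, 21, 1130–1164.

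Lazarus, E., Lewis, D. J. and Stock, J. H. (2021) The size-power tradeoff in HAR inference. *Econometrica*, 89, 2497–2516.

Lee, S. M. S. and Lai, P. Y. (2009) Double block bootstrap confidence intervals for dependent data. *Biometrika*, 96, 427–443. Preprint version: arXiv:0804.4361.

Mokkadem, A. (1988) Mixing properties of ARMA processes. *Stochastic Processes and their Applications*, 29, 309–315.

Plackett, R. L. (1954) A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Politis, D. N. and Romano, J. P. (1994) Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22, 2031–2050.

Shao, X. and Politis, D. N. (2013) Fixed $b$ subsampling and the block bootstrap: improved confidence sets based on p-value calibration. *Journal of the Royal Statistical Society, Series B*, 75, 161–184. Numbering refers to arXiv:1204.1035.

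Sun, Y., Phillips, P. C. B. and Jin, S. (2008) Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. *Econometrica*, 76, 175–194.

Volgushev, S. and Shao, X. (2014) A general approach to the joint asymptotic analysis of statistics from sub-samples. *Electronic Journal of Statistics*, 8, 390–431.

Yu, B. (1994) Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 94–116.

Zhang, X. and Shao, X. (2013) Fixed-smoothing asymptotics for time series. *Annals of Statistics*, 41, 1329–1349.
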